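# Extrapolated Blind Averaging: Centralized Noise and Centralized Accuracy from One Secure Summation

Claude

*Autonomous unpublished manuscript*

## Abstract

In blind averaging, $n$ users each train a model on $m$ data points, add noise, and reveal the mean through one secure summation. The main theorem of Distributed DP-Helmet shows that noise of the centralized order $1/(nm)$ suffices for differential privacy. Convergence to the centralized model was proved only for heavily regularized SVMs and left open for softmax regression.

We obtain both guarantees for softmax regression with any regularization parameter, changing only the local learner. Each user extrapolates from minimizers on subsets of its data. The extrapolation weights are exponentially large, yet we prove that the worst-case sensitivity is, to first order, that of a single minimizer. For every dataset split at random, the noiseless average has distance $O(\kappa^2/(m\sqrt n))+e^{-\Omega(m/\kappa^2)}$ from the centralized model. Here $\kappa$ is the condition number, inputs have norm at most one, and $m\gtrsim\kappa^2$. The bound depends on neither the dimension nor the number of classes.

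Both terms and the noise level are optimal for blind averaging. Thus $\Theta(\kappa^2\log n)$ points per user are necessary and sufficient for it to reach centralized accuracy with centralized noise.

## 1 Introduction

A trusted curator with $N$ data points can minimize a strongly convex risk and privatize the result with noise of order $1/N$ (Chaudhuri et al., 2011). A distributed protocol should come close to this noise level and to this model while using little communication.

Distributed DP-Helmet (Anonymous; cited as DPH) attains the noise level with one secure summation of local models (DPH, Thm. 8). It attains the model for hinge-loss SVMs when the regularization makes every point a support vector (DPH, Thm. 14). Convergence for a softmax layer is posed as an open problem, and the later version supports it by experiments only (Kirschte et al.).

The obstacle is bias. A minimizer on $m$ points has bias of order $1/m$, which averaging does not reduce. Signed combinations of minimizers cancel the bias, but the usual sensitivity bound multiplies the noise by the sum of the absolute weights. We show that this factor need not be paid.

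**Contribution.** We prove four results.

**(1) Extrapolation preserves output sensitivity.** A jackknife of order up to $\Theta(m/\kappa^2)$ obeys the sensitivity bound of the plain minimizer up to a factor $1+O(\kappa^2/m)$, on all datasets (Thm. 5).

**(2) Privacy and convergence hold together.** Our main theorem retains the privacy guarantee, threat model and message size of DPH, and adds convergence on randomly split data (Thm. 6). The number of users may be exponential in $m$.

**(3) Softmax regression qualifies.** The required analytic properties hold with constants free of the dimension and the number of classes. They also hold for a smoothed SVM (Lem. 2).

**(4) The guarantees are optimal.** No local learner improves the order of the error (Thm. 11) or the leading term of the sensitivity (Prop. 12).

## 2 Related Work

Tbl. 1 lists the closest protocols.

**Table 1:** Guarantees for $n$ users with $m$ i.i.d. points each and $N=nm$. The noise column omits logarithms and problem parameters. $\Lambda$ is the regularization parameter.

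| Method | Rounds | Noise | Centralized accuracy |
|---|---|---|---|
| Zhang et al. (2013), plain average | 1 | not private | $n=O(m)$ |
| Zhang et al. (2013), bias-corrected | 1 | not private | $n=O(m^2)$ |
| Auddy et al. (2026), FedNewton, no secure summation | 2 | $1/(m\sqrt n)$ | $n\ll m^2$ |
| Jayaraman et al. (2018), gradient perturbation | $O(\log N)$ | $1/N$ | all $n$ |
| DPH, SVM | 1 | $1/N$ | large $\Lambda$ |
| DPH, softmax | 1 | $1/N$ | open |
| **This paper** | **1** | $1/N$ | all $\Lambda$, $n\le e^{\Theta(m/\kappa^2)}$ |

Our learner is the generalized jackknife of Schucany et al. (1971), in the U-statistic form studied by Jiao et al. (2018) and Koltchinskii (2022). Those analyses fix the order and allow constants to depend on it. Chang & Kuchibhotla (2026) develop high-order Taylor corrections in Banach spaces. Smith (2008) already averaged bias-corrected estimators for privacy. We take these ideas from that literature. What is new, to our knowledge, is the worst-case sensitivity bound at growing order, the dimension-free analysis of softmax minimizers, and the matching lower bounds.

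Shamir et al. (2014) show that plain and once-corrected averaging can fail when $\Lambda\lesssim m^{-1/2}$. Our lower bound covers arbitrary low-sensitivity learners and determines the dependence on $n$. Dagan & Feldman (2020) prove exponential lower bounds for non-interactive local privacy with one point per user. Bitansky et al. (2025) emulate a curator by summation in the non-robust shuffle model, where users do not collude with the server.

## 3 Preliminaries

### 3.1 Regularized risk minimization

We identify a dataset with its empirical measure, and subsets refer to positions. Models lie in $\mathbb R^d$. Norms are Euclidean, Frobenius or Hermitian, and $\|X\|_{L^j}=(\mathbb E\|X\|^j)^{1/j}$. For a probability measure $Q$, put

$$J_Q(w)=\tfrac\Lambda2\|w\|^2+\mathbb E_{z\sim Q}\,\ell(w,z),\qquad F(Q)=\arg\min_w J_Q(w).$$

**Definition 1 (Admissible loss).** A loss $\ell$ is *$(L,\rho)$-admissible* if the following hold for all $w$ and $z$.

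- **(A1)** $\|\nabla\ell(w,z)\|\le L$.
- **(A2)** There are linear maps $A_j:(\mathbb R^d)^{\otimes j}\to\mathbb R^d$, $j\ge0$, whose Hilbert–Schmidt norms sum to at most $2L$, such that $g_z(v):=\sum_jA_jv^{\otimes j}$ equals $\nabla\ell(w+\rho v,z)$ for real $\|v\|<1$.
- **(A3)** $\operatorname{Re}\langle Dg_z(v)v',v'\rangle\ge0$ for all $v,v'\in\mathbb C^d$ with $\|v\|<1$.

Condition (A3) implies convexity. We call $\kappa=L/(\Lambda\rho)$ the *condition number*. Decreasing $\rho$ preserves admissibility, so we assume $\kappa\ge1$.

**Lemma 2.** *Let $\|x\|\le c$. For any number $K$ of classes, the softmax loss $\ln\sum_{i=1}^Ke^{\langle W_i,x\rangle}-\langle W_y,x\rangle$ is $(\sqrt2c,\frac1{4c})$-admissible. For $y=\pm1$, the smoothed hinge loss $h\ln(1+e^{(1-y\langle w,x\rangle)/h})$ is $(c,\frac h{4c})$-admissible.*

Appx. A contains the proof. For softmax we therefore have $\kappa=\max\{1,4\sqrt2c^2/\Lambda\}$.

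For finitely supported $Q$, the influence of exchanging $z'$ for $z$ is

$$I_{z,z'}(Q)=-\nabla^2J_Q(F(Q))^{-1}\big(\nabla\ell(F(Q),z)-\nabla\ell(F(Q),z')\big).$$

Let $s_*=\sup_{Q,z,z'}\|I_{z,z'}(Q)\|\le2L/\Lambda$. For $Q^\theta=(1-\tau)Q+\tau(\theta\delta_z+(1-\theta)\delta_{z'})$, differentiating the optimality condition gives

$$F(Q^1)-F(Q^0)=\tau\int_0^1I_{z,z'}(Q^\theta)\,d\theta.\tag{1}$$

### 3.2 Differential privacy and blind averaging

A mechanism is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]+\delta$ for all events $E$ and all $D,D'$ differing in one point. Computational DP restricts this to efficient tests. The *sensitivity* of $T$ is the supremum of $\|T(D)-T(D')\|$ over such pairs. By (1), $F$ has sensitivity at most $s_*/k$ on $k$ points.

**Lemma 3 (Dwork & Roth, 2014, Thm. A.1).** *Let $\varepsilon,\delta\in(0,1)$ and $\sigma>\sqrt{2\ln(1.25/\delta)}/\varepsilon$. Adding $\mathcal N(0,\sigma^2s^2I)$ to a function of sensitivity at most $s$ is $(\varepsilon,\delta)$-DP.*

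**Definition 4 (Configuration).** A configuration consists of an admissible loss, $\Lambda>0$, local datasets $D^{(1)},\dots,D^{(n)}$ of size $m$, an honest fraction $t$, a noise multiplier $\sigma$, and an integer order $r$ with

$$2\le r\le1/\beta,\qquad\text{where }\beta:=2^{24}\kappa^2/m.$$

The pooled dataset $\mho$ has $N=nm$ points.

For a learner $T$, let $\operatorname{avg}(T)=\frac1n\sum_iT(D^{(i)})$. A *random split* permutes $\mho$ uniformly and cuts it into $n$ blocks. The *averaging error* is

$$\operatorname{err}(T)=\sup_{|\mho|=N}\|\operatorname{avg}(T)-F(\mho)\|_{L^2}\quad\text{under a random split}.$$

An i.i.d. sample from $P$ is automatically randomly split. In that case, strong convexity gives $\|F(\mho)-F(P)\|\le\|\nabla J_\mho(F(P))\|/\Lambda$. Hence

$$\|F(\mho)-F(P)\|_{L^2}\le\frac L{\Lambda\sqrt N},\qquad\|\mathbb E_{D\sim P^m}T(D)-F(P)\|\le\operatorname{err}(T)+\frac L{\Lambda\sqrt N}.\tag{2}$$

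## 4 Extrapolated Blind Averaging: System Design

Each user trains on subsets of $r$ sizes $k$ and extrapolates the results, as a function of $1/k$, to zero.

**Algorithm 1: the learner $T_r(D)$, with $|D|=m$.**

1. For $i=1,\dots,r$, set $k_i=m-(i-1)\lfloor m/(2r)\rfloor$ and $\gamma_i=\prod_{l\ne i}k_i/(k_i-k_l)$.
2. Let $U_k(D)$ be the mean of $F(S)$ over all $k$-subsets $S$ of $D$.
3. Return $\sum_i\gamma_iU_{k_i}(D)$.

**Algorithm 2: the protocol.**

1. Set $s=(s_*+2\beta L/\Lambda)/m$. Its upper bound $(1+\beta)\frac{2L}{\Lambda m}$ may be used instead.
2. User $i$ computes $w_i=T_r(D^{(i)})+\mathcal N\big(0,\frac{\sigma^2s^2}{tn}I\big)$.
3. One secure summation of the vectors $w_i/n$ yields the output $\hat w$.

Alg. 2 is the protocol of DPH with a different learner. Prop. 10 gives efficient implementations.

**Threat model & security goals.** The server colludes passively with a fixed set of at most $(1-t)n$ users and may know all data except the protected points. As in DPH, its view of the summation can be simulated from the sum and the corrupted users' states, with negligible distinguishing advantage $\nu$ (Bell et al., 2020). We also follow DPH in working over the reals. Privacy must hold for all datasets and all splits.

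### 4.1 Security of Extrapolated Blind Averaging

The triangle inequality bounds the sensitivity of $T_r$ by $\sum_i|\gamma_i|\,s_*/m$, which is exponential in $r$. However, the difference $U_k(D)-U_k(D')$ is itself very close to a polynomial in $1/k$. The weights therefore extrapolate this difference to a single influence vector.

**Theorem 5 (Sensitivity).** *In a configuration as in Def. 4, every dataset $P$ of $m-1$ points and all $z,z'$ satisfy*

$$\big\|m\big(T_r(P\cup\{z\})-T_r(P\cup\{z'\})\big)-I_{z,z'}(P)\big\|\le2\beta L/\Lambda.$$

*In particular, $T_r$ has sensitivity at most $s$.*

**Theorem 6 (Main Theorem).** *In a configuration as in Def. 4, Alg. 2 has the following properties.*

*(a) Privacy. Let $\varepsilon,\delta\in(0,1)$ and $\Upsilon\ge1$ satisfy $\varepsilon>\Upsilon\sqrt{2\ln(1.25/\delta)}/\sigma$. For every split, the protocol is computationally $(\varepsilon,\delta+(1+e^\varepsilon)\nu)$-DP against changes of up to $\Upsilon$ points.*

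*(b) Convergence. For every $\mho$, under a random split,*

$$\hat w=F(\mho)+\Delta+\mathcal N\Big(0,\frac{\sigma^2}t\Big(\frac sn\Big)^2I\Big),$$

*where*

$$\frac sn\le(1+\beta)\frac{2L}{\Lambda N},\qquad\|\Delta\|_{L^2}\le\rho\beta\Big(\frac1{\sqrt n}+2^{-r}\Big).$$

Both theorems are proved in Appx. D. With $r=\lfloor1/\beta\rfloor$, part (b) gives

$$\operatorname{err}(T_r)\le\rho\Big(\frac{2^{24}\kappa^2}{m\sqrt n}+2^{-m/(2^{24}\kappa^2)}\Big).\tag{3}$$

For softmax, DPH (Thm. 11) calibrate to $2(\sqrt2c+\Lambda R)/(\Lambda m)$, where $R$ is their model radius. Our noise is smaller once $\beta<\Lambda R/(\sqrt2c)$. The absence of $R$ for exact minimizers is classical, and DPH (Cor. 12) already avoid composition over softmax classes. The improvement is that this noise level now comes with convergence.

## 5 Extrapolated Blind Averaging: Non-interactive Convergence

Two lemmas underlie both theorems. The first expands the minimizer and its influence in a bounded Hilbert-space statistic. Its remainder bound holds for all measures, which lets us use it for worst-case privacy.

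**Lemma 7 (Expansion).** *Fix a finitely supported $P$. There is a map $\phi$ into a Hilbert space, with $\|\phi(z)\|\le8\kappa$, that has the following property. Put $\xi_Q=\mathbb E_Q\phi-\mathbb E_P\phi$, and let $(Y,B)$ be either $(F-F(P),\rho)$ or $(I_{z,z'},8L/\Lambda)$. There are continuous $j$-homogeneous polynomials $G_j$, with $G_0=Y(P)$ and $\|G_j(\xi)\|\le B\|\xi\|^j$, such that for all finitely supported $Q$ and all $r\ge1$,*

$$\Big\|Y(Q)-\sum_{j<r}G_j(\xi_Q)\Big\|\le3B(2\|\xi_Q\|)^r.$$

**Lemma 8 (Extrapolation).** *Take a configuration, a dataset $P$, and $(Y,B)$ as in Lem. 7. Define random measures $Q_k$, $2\le k\le M$, in one of two ways:*

*(i) $M=|P|$, and $Q_k$ is a uniform $k$-subset of $P$;*

*(ii) $M=|P|+1$, and $Q_k=\frac{k-1}kS+\frac1k\omega$, where $S$ is a uniform $(k-1)$-subset of $P$ and $\omega$ is a fixed finitely supported probability measure.*

*If $M\ge m$, then*

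$$\Big\|\sum_i\gamma_i\,\mathbb EY(Q_{k_i})-Y(P)\Big\|\le B\beta\min\Big\{\frac14,\ \frac m{4M}+2^{-r}\Big\}.$$

The proofs are in Appx. B and C. Case (i) controls the bias, and case (ii) controls the sensitivity. Combining Thm. 6 with (2) gives the following.

**Corollary 9 (Centralized accuracy).** *Let the data be i.i.d. from any $P$. Take $r=\max\{2,\lceil\frac12\log_2n\rceil\}$ and suppose $m\ge2^{24}\kappa^2r$. Then*

$$\|\hat w-F(P)\|_{L^2}\le\Big(1+O\big(\tfrac\kappa{\sqrt m}\big)\Big)\Big(\frac L{\Lambda\sqrt N}+\frac{2L\sigma\sqrt{d/t}}{\Lambda N}\Big).$$

At $t=1$, the last factor is the standard bound for centralized output perturbation.

**Proposition 10 (Efficient learners).**

*(a) For $r=O(\log n)$, a randomized version of Alg. 1 uses $\operatorname{poly}(N,\log(1/\nu))$ gradient evaluations. It satisfies Thm. 6 with $2\beta$ in place of $\beta$ in $s$ and in (b), and with $\delta$ increased by $2\Upsilon\nu$.*

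*(b) Let $r=\lceil\log_2N\rceil$ and $k_0=\lceil2^{12}\kappa^2r+4r^2\rceil$ in a configuration with $m\ge4r^2k_0$. There is a deterministic learner that evaluates $F$ at most $mr$ times, has sensitivity at most $(1+4r^2k_0/m)s_*/m$, and has averaging error $O(L/(\Lambda\sqrt N))$.*

See Appx. E for the proof.

## 6 Optimality Results

We state the lower bounds for deterministic learners. Averaging a randomized learner over its coins increases neither its error nor its sensitivity.

**Theorem 11 (The error is optimal).** *There is an absolute constant $C$ with the following property. Consider softmax regression with $c^2/\Lambda\ge C$, one feature, and $K=\lceil c^2/\Lambda\rceil$ classes. Let $n\ge2$ and $m\ge2^{25}\kappa^2$. Every learner $T$ satisfies*

$$\operatorname{err}(T)\ge\frac{\rho\kappa^2}{Cm\sqrt n}.$$

*If $T$ has sensitivity at most $\rho/\sqrt m$, then also $\operatorname{err}(T)\ge\rho\,e^{-Cm/\kappa^2}$.*

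Our learner meets the sensitivity condition, since $s\le3\rho\kappa/m$. So (3), as a bound uniform in the number of classes, is sharp up to absolute constants in the first term and in the exponent. In particular, achieving $\operatorname{err}(T)\le L/(\Lambda\sqrt N)$ at this sensitivity requires $m=\Omega(\kappa^2\log n)$.

**Proposition 12 (The noise is optimal).** *For any admissible loss, let $T$ have sensitivity $s_T$, and suppose $\eta:=\operatorname{err}(T)/\rho+\kappa/\sqrt N\le1$. Then $ms_T\ge s_*-770\sqrt\eta\,L/\Lambda$.*

Both results are proved in Appx. F.

## 7 Limitations & discussion

The next proposition shows why we change the learner, assume a random split, and smooth the hinge loss. Its proof is in Appx. G.

**Proposition 13.** *Fix $c$, $\Lambda$ and $K\ge2$. Implied constants may depend on them.*

*(a) For softmax and large $m$, plain averaging has $\liminf_{n\to\infty}\operatorname{err}(F)=\Omega(1/m)$.*

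*(b) For softmax and large $n$, every learner has error $\Omega(1)$ on some dataset and split, however large $m$ is.*

*(c) For the hinge loss with $\Lambda<c^2$, every learner of sensitivity $O(1/m)$ has $\liminf_{n\to\infty}\operatorname{err}(T)=\Omega(1/\sqrt m)$.*

By (b), the convergence that DPH prove for SVMs on arbitrary splits has no softmax analogue at any $\Lambda$. On such splits, our noiseless average stays within $\rho\beta/4$ of the plain average, by Lem. 8(i) with $P=D^{(i)}$.

The constant $2^{24}$ is not optimized and is far too large for the local datasets in the experiments of DPH. We make no empirical claim. The collusion factor $1/\sqrt t$ remains. For very large $n$, the averaging error exceeds the privacy noise, although it is of lower order than the sampling bound (2) when $m\gg\kappa^2\log n$. Thm. 11 shows that blind averaging cannot avoid this.

## References

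Anonymous (DPH). Distributed DPHelmet: Differentially private non-interactive convex blind averaging. Manuscript. Theorem numbers refer to this version.

A. Auddy, X. Peng, S. Paul. Statistical limits and efficient algorithms for differentially private federated learning. arXiv:2605.18656, 2026.

J. Bell, K. Bonawitz, A. Gascón, T. Lepoint, M. Raykova. Secure single-server aggregation with (poly)logarithmic overhead. *CCS*, 2020.

N. Bitansky, S. Erabelli, R. Garg, Y. Ishai. Shuffling is universal: Statistical additive randomized encodings for all functions. ePrint 2025/1442, 2025.

W. Chang, A. K. Kuchibhotla. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470, 2026.

K. Chaudhuri, C. Monteleoni, A. Sarwate. Differentially private empirical risk minimization. *JMLR*, 2011.

Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.

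V. de la Peña, E. Giné. *Decoupling*. Springer, 1999.

P. Diaconis, M. Shahshahani. Generating a random permutation with random transpositions. *Z. Wahrsch. Verw. Gebiete*, 1981.

C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

H. Ehlich, K. Zeller. Schwankung von Polynomen zwischen Gitterpunkten. *Math. Z.*, 1964.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

B. Jayaraman, L. Wang, D. Evans, Q. Gu. Distributed learning without distress. *NeurIPS*, 2018.

J. Jiao, Y. Han, T. Weissman. Bias correction with jackknife, bootstrap, and Taylor series. arXiv:1709.06183, 2018.

M. Kirschte, S. Meiser, S. Ardalan, E. Mohammadi. Private blind model averaging: Distributed, non-interactive, and convergent. arXiv:2211.02003.

V. Koltchinskii. Estimation of smooth functionals of covariance operators: Jackknife bias reduction and bounds in terms of effective rank. arXiv:2205.10280, 2022.

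G. H. Low, V. Kliuchnikov, N. Wiebe. Well-conditioned multiproduct Hamiltonian simulation. arXiv:1907.11679, 2019.

W. Schucany, H. Gray, D. Owen. On bias reduction in estimation. *JASA*, 1971.

O. Shamir, N. Srebro, T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

A. Smith. Efficient, differentially private point estimators. arXiv:0809.4794, 2008.

Y. Zhang, J. Duchi, M. Wainwright. Communication-efficient algorithms for statistical optimization. *JMLR*, 2013.

## A Proof of Lem. 2

Let $q$ be the softmax probability vector at $W$. The gradient is $x\otimes(q-e_y)$, which proves (A1). At $W+\rho V$, put $a_i=\rho x^TV_i$. The probabilities become

$$\pi_i=\frac{q_ie^{a_i}}{1+\sum_lq_l(e^{a_l}-1)}.$$

Expand the reciprocal geometrically and give each monomial of degree $j$ in $a$ the weight $4^{-j}$. The weighted absolute coefficients of all the $\pi_i$ sum to at most $e^{1/4}/(2-e^{1/4})<2$. The constant terms contribute $1$.

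Each $a_i$ is a linear functional of $V$ of norm at most $1/4$. A degree-$j$ monomial times $x\otimes e_i$ is therefore a rank-one map of $V^{\otimes j}$ with Hilbert–Schmidt norm at most $c4^{-j}$. Thus $\sum_{j\ge1}\|A_j\|\le c\le L$, and (A2) follows.

For complex $\|V\|<1$, every $e^{a_i}$ has argument in $[-\frac14,\frac14]$, and so does $\sum_lq_le^{a_l}$. Hence $|\arg\pi_i|\le\frac12$ and $\operatorname{Re}(\pi_i\pi_l)\ge0$. The Jacobian of $\pi$ is $\operatorname{diag}(\pi)-\pi\pi^T$, and $\sum_i\pi_i=1$. Consequently

$$\langle Dg_z(V)V',V'\rangle=\frac\rho2\sum_{i,l}\pi_i\pi_l\,|x^T(V'_i-V'_l)|^2,$$

which proves (A3).

The smoothed hinge loss has gradient $-yx\pi_1$ for the two logits $((1-y\langle w,x\rangle)/h,\,0)$. The same expansion applies with $a_1=-\rho yx^Tv/h$ and $a_2=0$, and $Dg_z=(\rho/h)\pi_1\pi_2xx^T$. ∎

## B Proof of Lem. 7

**Embedding.** Let $w_0=F(P)$, and take the maps $A_j$ and series $g_z$ of (A2) at $w_0$. Define $\phi(z)=\frac4{\Lambda\rho}(A_j)_{j\ge0}$ in the Hilbert direct sum of the Hilbert–Schmidt spaces. Then $\|\phi(z)\|\le8\kappa$.

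For $\xi$ in the complexified space, write $\xi(v)=\sum_j\xi_jv^{\otimes j}$. For $\|v\|\le\frac12$, Cauchy–Schwarz gives

$$\|\xi(v)\|\le2\|\xi\|,\qquad\|D\xi(v)\|_{\rm op}\le2\|\xi\|,$$

because $\sum_j4^{-j}=4/3$ and $\sum_jj^24^{1-j}=80/27$. Set

$$\Phi_\xi(v)=\frac{w_0}\rho+v+\frac{\mathbb E_Pg_z(v)}{\Lambda\rho}+\frac{\xi(v)}4.$$

Then $\Phi_0(0)=0$, and $\Phi_{\xi_Q}(v)=\nabla J_Q(w_0+\rho v)/(\Lambda\rho)$ for real $v$.

**Holomorphic extension.** Let $\|\xi\|<1$. By (A3), on the complex ball $\|v\|\le\frac12$,

$$\operatorname{Re}\langle D\Phi_\xi(v)v',v'\rangle\ge\tfrac12\|v'\|^2.\tag{4}$$

On its boundary, (A3) gives $\operatorname{Re}\langle\Phi_0(v),v\rangle\ge\frac14$, so $\operatorname{Re}\langle\Phi_\xi(v),v\rangle\ge(1-\|\xi\|)/4>0$. Brouwer's theorem yields an interior zero $v_\xi$. By (4), it is unique and $\|D\Phi_\xi(v_\xi)^{-1}\|_{\rm op}\le2$. The implicit function theorem makes $v_\xi$ holomorphic in $\xi$. For real $\xi$, uniqueness and conjugation show that $v_\xi$ is real.

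For the two choices of $Y$, define respectively

$$G(\xi)=\rho v_\xi,\qquad G(\xi)=-\Lambda^{-1}D\Phi_\xi(v_\xi)^{-1}\big(g_z(v_\xi)-g_{z'}(v_\xi)\big).$$

Since $\|g_z\|\le2L$, each $G$ is holomorphic and bounded by $B$ on the open unit ball. Moreover $G(\xi_Q)=Y(Q)$ when $\|\xi_Q\|<1$. Cauchy's estimate on complex lines bounds the homogeneous Taylor terms by $\|G_j(\xi)\|\le B\|\xi\|^j$.

**Remainder.** If $\|\xi_Q\|\le\frac12$, the Taylor tail is at most $2B\|\xi_Q\|^r$. Otherwise put $y=2\|\xi_Q\|>1$. We have $\|Y(Q)\|\le By$, because $\|I_{z,z'}\|\le2L/\Lambda$ and

$$\|F(Q)-w_0\|\le\|\nabla J_Q(w_0)\|/\Lambda\le\rho\|\xi_Q\|/4.$$

Also $\sum_{j<r}\|G_j(\xi_Q)\|\le B\sum_{j<r}2^{-j}y^j\le2By^r$. The remainder is therefore at most $3By^r$. ∎

The case $r=1$ gives

$$\|I_{z,z'}(Q)-I_{z,z'}(P)\|\le48(L/\Lambda)\|\xi_Q\|.\tag{5}$$

## C Proof of Lem. 8

**Weights.** The $\gamma_i$ are the Lagrange weights at $0$ for the nodes $1/k_i$. Thus $\sum_i\gamma_iq(1/k_i)=q(0)$ whenever $\deg q<r$. The $k_i$ lie in $[m/2,m]$ with spacing at least $m/(4r)$, so

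$$\sum_i|\gamma_i|\le\sum_i\frac{(4r)^{r-1}}{(i-1)!\,(r-i)!}=\frac{(8r)^{r-1}}{(r-1)!}\le(8e)^{r-1}\le22^{r-1}.\tag{6}$$

These facts require only $m\ge2r$.

**Moments.** We claim that for $j\ge2$,

$$\|\xi_{Q_k}\|_{L^j}\le16\kappa\sqrt{j/k}.\tag{7}$$

First use Hoeffding's (1963) comparison. Draw $k$ positions with replacement and extend the distinct ones uniformly to a $k$-set $S$. Then $S$ is uniform, and the sum over $S$ is the conditional expectation, given $S$, of the sum with replacement. By Jensen's inequality it suffices to bound the latter sum.

For independent signs $\epsilon_i$ and Hilbert-space vectors $x_i$, the Khintchine–Kahane inequality states that $\|\sum\epsilon_ix_i\|_{L^j}\le\sqrt{j-1}\,(\sum\|x_i\|^2)^{1/2}$ (de la Peña & Giné, 1999, Ch. 1). After symmetrization, it bounds a centered sum of $k$ values of $\phi$ by $16\kappa\sqrt{(j-1)k}$. This proves (7) in case (i). In case (ii), the measure $\omega$ adds at most $16\kappa$ to a sum of $k-1$ values, and $\sqrt{(j-1)(k-1)}+1\le\sqrt{jk}$.

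**Polynomial structure.** Let $\chi_a$ indicate that position $a$ is sampled. Then

$$k\xi_{Q_k}=\xi'+\sum_a\chi_a\big(\phi(z_a)-\mathbb E_P\phi\big),$$

where $\xi'=0$ in (i) and $\xi'=\xi_\omega$ in (ii). The expectation of a product of $l$ distinct indicators is a polynomial of degree $l$ in $k$. Expanding $G_j$ multilinearly shows that

$$\mathbb EG_j(\xi_{Q_k})=q_j(1/k)\qquad(2\le k\le M)$$

for a polynomial $q_j$ of degree at most $j$. Here $q_0=Y(P)$ and $q_1(1/k)=G_1(\xi')/k$, so $q_1(0)=0$. It follows that

$$\sum_i\gamma_i\mathbb EY(Q_{k_i})-Y(P)=\sum_{j=2}^{r-1}q_j(0)+\mathrm{Rem}.$$

By Lem. 7, (6), (7) and $\beta r\le1$,

$$\|\mathrm{Rem}\|\le22^{r-1}\cdot3B\big(46\kappa\sqrt{r/m}\big)^r\le B(\beta r/16)^{r/2}\le B\beta\,r4^{-r}.$$

**Low-order terms.** The value $q_j(0)$ does not depend on the rule used to compute it. We may therefore use the rule with parameters $(M,j+1)$ in place of $(m,r)$, whose absolute weights sum to at most $22^j$. This gives

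$$\|q_j(0)\|\le22^jB\big(23\kappa\sqrt{j/M}\big)^j\le B\Big(\frac{\beta jm}{16M}\Big)^{j/2}\le B\beta\,\frac mM\,j4^{-j}.\tag{8}$$

Both claimed bounds follow from $\sum_{j\ge2}j4^{-j}=7/36<1/4$ and $r4^{-r}\le2^{-r}$. ∎

## D Proofs of Thm. 5 and Thm. 6

### D.1 Proof of Thm. 5

A uniform $k$-subset contains the changed position with probability $k/m$. Given that event, its other positions form a uniform $(k-1)$-subset $S$ of $P$. Put $\omega_\theta=\theta\delta_z+(1-\theta)\delta_{z'}$. Equation (1) with $\tau=1/k$ yields

$$m\big(U_k(P\cup\{z\})-U_k(P\cup\{z'\})\big)=\int_0^1\mathbb E\,I_{z,z'}\Big(\frac{k-1}kS+\frac1k\omega_\theta\Big)d\theta.$$

Combine these identities with the weights $\gamma_i$, and apply Lem. 8(ii) with $M=m$ for each $\theta$. The distance from $I_{z,z'}(P)$ is at most $(8L/\Lambda)\beta/4$. ∎

### D.2 Proof of Thm. 6

**Privacy.** Given Thm. 5, we argue as in DPH. Changing $\Upsilon$ points moves the noiseless sum by at most $\Upsilon s/n$. After the corrupted contributions are subtracted, the honest noise has variance at least $\sigma^2s^2/n^2$ per coordinate. By Lem. 3 and post-processing, the simulated view is $(\varepsilon,\delta)$-DP. Passing to the real view on both datasets adds $(1+e^\varepsilon)\nu$ to $\delta$.

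The total noise has the covariance stated in (b). It remains to bound $\Delta=\operatorname{avg}(T_r)-F(\mho)$.

**Bias.** Under a random split, a uniform $k$-subset of a local dataset is a uniform $k$-subset of $\mho$. Lem. 8(i) with $P=\mho$ gives

$$\|\mathbb E\Delta\|\le\rho\beta\Big(\frac1{4n}+2^{-r}\Big).$$

**Variance.** The spectral gap of random transpositions (Diaconis & Shahshahani, 1981), applied coordinatewise, shows that any vector-valued function $X$ of a uniform permutation $\pi$ of $N$ elements satisfies

$$\mathbb E\|X-\mathbb EX\|^2\le\frac1{2N}\sum_{i<j}\mathbb E\|X(\pi)-X(\pi\circ(i\,j))\|^2.\tag{9}$$

A swap within a block does not change $\Delta$. Consider a swap of points $z,z'$ between two blocks, whose other points form datasets $P_1$ and $P_2$. By Thm. 5, the change in $\Delta$ has norm at most

$$\frac1N\Big(\|I_{z,z'}(P_1)-I_{z,z'}(P_2)\|+\frac{4\beta L}\Lambda\Big).$$

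Each $P_a$ is a uniform $(m-1)$-subset of $\mho$. With base measure $\mho$, (7) gives $\|\xi_{P_a}\|_{L^2}\le32\kappa/\sqrt m=2^{-7}\sqrt\beta$. Inequality (5) holds for all $z,z'$ with the same $\phi$. Since $\beta\le\frac12$, the change has $L^2$-norm at most

$$\frac L{\Lambda N}\Big(\frac34\sqrt\beta+4\beta\Big)\le\frac{4\sqrt\beta\,\kappa\rho}N.$$

Now (9) gives $\mathbb E\|\Delta-\mathbb E\Delta\|^2\le4\beta\kappa^2\rho^2/N=2^{-22}\rho^2\beta^2/n$. Adding the bias proves (b). ∎

## E Proof of Prop. 10

**(a)** Put $\Gamma=22^{r-1}$ and $\alpha=\beta L/(\Lambda m\sqrt n)$. Estimate each $U_{k_i}$ from $O(\Gamma^2m^2n\beta^{-2}\log(r/\nu))$ independent uniform subsets. Compute each minimizer to accuracy $\alpha/(2\Gamma)$ by gradient descent. By (A2), the ratio of smoothness to strong convexity is at most $1+2\kappa$, so the total cost is polynomial.

Since $\|F\|\le L/\Lambda$, the variance bound for a mean and McDiarmid's inequality put the result within $\alpha$ of $T_r(D)$, both in $L^2$ and with probability $1-\nu$. Use the same sampled positions on two datasets that differ in at most $\Upsilon$ points. Except with probability $2\Upsilon\nu$, the noiseless sums differ by at most $\Upsilon(s+2\alpha)/n$. Condition on the positions and apply the privacy argument of Appx. D.2. Finally, $2\alpha\le2\beta L/(\Lambda m)$ and $\alpha\le\rho\beta/\sqrt n$.

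**(b)** We use well-conditioned extrapolation, as do Low et al. (2019), and a grid argument in the style of Ehlich & Zeller (1964).

Let $q$ be a real polynomial of degree less than $r$ with $|q(1/k)|\le1$ for all integers $k\in[k_0,m]$. Let $H=\max_{[0,1/k_0]}|q|$. Markov's polynomial inequality gives $|q'|\le2r^2k_0H$ on that interval. Every point of the interval lies within $\max\{1/m,1/k_0^2\}\le1/(4r^2k_0)$ of a node. Hence $H\le1+H/2$, and

$$|q(0)|\le1+4r^2k_0/m=:\Gamma\le2.$$

Linear programming duality provides weights $\gamma_k$ that are exact at $0$ for degree less than $r$ and satisfy $\sum_k|\gamma_k|\le\Gamma$. A basic solution has at most $r$ nonzero weights.

Use these weights, and replace $U_k$ by the mean of $F$ over the $m$ cyclic windows of length $k$. Each position belongs to $k$ windows, so the sensitivity is at most $\Gamma s_*/m$.

Under a random split, each window is a uniform subset of $\mho$. By Lem. 7, (7) and (8), the bias is at most $\rho\beta/(4n)+6\rho2^{-r}=O(L/(\Lambda\sqrt N))$. Any transposition changes the average by at most $8L/(\Lambda N)$. So (9) bounds the standard deviation by $4L/(\Lambda\sqrt N)$. ∎

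## F Proofs of Thm. 11 and Prop. 12

### F.1 A two-point family

Let $P_p$ give mass $p$ to $(x,y)=(c,1)$ and mass $1-p$ to $(-c,1)$. By symmetry and uniqueness, its softmax minimizer has $W_2=\dots=W_K$. Also $\sum_iW_i=0$, since a common shift does not affect the loss. Put

$$u(W)=c(W_1-W_2),\qquad\lambda=\frac{(K-1)\Lambda}{Kc^2},\qquad\psi(u)=\frac1{1+e^u/(K-1)}.$$

On this line the objective equals

$$\tfrac\lambda2u^2+p\ln\big(1+(K-1)e^{-u}\big)+(1-p)\ln\big(1+(K-1)e^u\big).$$

Thus $u$ is optimal exactly when $p$ equals

$$p(u)=\frac{\lambda u+\psi(-u)}{\psi(u)+\psi(-u)}.\tag{10}$$

### F.2 Proof of Thm. 11

Below, $C$ denotes varying absolute constants. As $c^2/\Lambda\to\infty$, we have $(K-1)\lambda\to1$ and $\kappa\lambda\to4\sqrt2$. Expanding (10) gives

$$p(u)=\tfrac12+\tfrac\lambda2\big(u+\sinh u+o(1)\big)\quad\text{uniformly for complex }|u|\le5.\tag{11}$$

Draw the data i.i.d. from $P_p$, and define the polynomial $\mu(p)=\mathbb E\,u(T(D^{(1)}))$. Write

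$$A=m/\kappa^2,\qquad\eta=\operatorname{err}(T)/\rho,\qquad\eta'=\eta+1/\sqrt{An}.$$

The functional $u(\cdot)$ has norm at most $1/\rho$. By (2), the function $\mathcal E(u)=\mu(p(u))-u$ satisfies

$$|\mathcal E(u)|\le\eta'\qquad(u\in[-2,2]).\tag{12}$$

**The first term.** For $p\in[0.3,0.7]$, let $Z_i=(1[x_i=c]-p)/(p(1-p))$. These variables are independent and centered, with variance at most $5$. For a local dataset $D$ and any complex $\theta$,

$$\mu(p+\theta)=\mathbb E_p\Big[u(T(D))\prod_{i\in D}(1+\theta Z_i)\Big].\tag{13}$$

Let $V_{\rm in}$ be the sum of $Z_iZ_j$ over the $N(m-1)$ ordered pairs of distinct positions in the same block. Let $V_{\rm out}$ be the sum over the $N(N-m)$ ordered pairs in different blocks. Set

$$V=V_{\rm in}-\frac{m-1}{N-m}V_{\rm out}.$$

Orthogonality gives $\mathbb EV^2\le100Nm$. By (13) and independence, $\mathbb E[V\,u(\operatorname{avg}(T))]=\mu''(p)$. Since $F(\mho)$ is symmetric in all positions, $\mathbb E[V\,u(F(\mho))]=0$. Cauchy–Schwarz now gives

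$$|\mu''(p)|\le10\,\eta\,m\sqrt n.$$

By (11), the ratio $(p(1)-p(0))/(p(2)-p(0))$ tends to $(1+\sinh1)/(2+\sinh2)<0.4$. By (12), the linear interpolant of $\mu$ between $p(0)$ and $p(2)$ is thus at most $0.8+\eta'$ at $p(1)$, whereas $\mu(p(1))\ge1-\eta'$. The interval has length $O(1/\kappa)$, so

$$0.2\le2\eta'+CA\sqrt n\,\eta.$$

Since $A\ge2^{25}$, this proves $\eta\ge1/(CA\sqrt n)$. It also shows that $\eta'\le C\sqrt A\,\eta$.

**The second term.** By the last inequality, it suffices to prove $\eta'\ge e^{-CA}$. We may assume $\eta'\le1$.

The sensitivity assumption and the Efron–Stein inequality give $\operatorname{Var}u(T(D))\le1$. Cauchy–Schwarz in (13) then yields

$$|\mu(\tfrac12+\theta)-\mu(\tfrac12)|\le(1+4|\theta|^2)^{m/2}\qquad(\theta\in\mathbb C).$$

We have $|\mu(\frac12)|\le1$ by (12), because $p(0)=\frac12$. Together with (11), this gives $|\mathcal E(u)|\le e^{CA}$ for $|u|\le5$.

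Apply the two-constants theorem in the disc $|u|<5$ slit along $[-2,2]$. On the circle $|u|=4.5$, the harmonic measure of the slit is at least an absolute constant $a>0$. By (12) and the maximum principle,

$$|\mathcal E(u)|\le(\eta')^ae^{CA}\qquad(|u|\le4.5).$$

The derivative of $u+\sinh u$ vanishes at $i\pi$. By (11) and Hurwitz's theorem, $p'(u_*)=0$ for some $|u_*|\le4$. At that point $\mathcal E'(u_*)=-1$. Cauchy's estimate gives $1\le2(\eta')^ae^{CA}$, as required. ∎

### F.3 Proof of Prop. 12

Fix a finitely supported $Q$ and points $z,z'$. Define $Q^\theta$ as in (1), with $\tau=\sqrt\eta/\kappa$. Samples of size $m$ from $Q^0$ and $Q^1$ can be coupled to differ in at most $m\tau$ positions in expectation. By (2),

$$\|F(Q^1)-F(Q^0)\|\le m\tau s_T+2\rho\eta.$$

With base measure $Q$, we have $\|\xi_{Q^\theta}\|\le16\kappa\tau$. So (1) and (5) give

$$\|F(Q^1)-F(Q^0)\|\ge\tau\big(\|I_{z,z'}(Q)\|-768\kappa\tau L/\Lambda\big).$$

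Divide by $\tau$, use $\rho\kappa=L/\Lambda$, and take the supremum over $Q,z,z'$. ∎

## G Proof of Prop. 13

For any $\Lambda>0$ and $K\ge2$, the function $f(p)=u(F(P_p))$ of Appx. F.1 is smooth. It is not affine. Otherwise its inverse (10) would be affine on an interval, and hence on $\mathbb R$ by analyticity. But $p(u)-\lambda u$ tends to $1$ at $+\infty$ and to $0$ at $-\infty$.

**(a)** For $T=F$, the function $\mu$ is the degree-$m$ Bernstein polynomial of $f$. Voronovskaya's theorem gives $m(\mu(p)-f(p))\to p(1-p)f''(p)/2$, which is nonzero for some $p$. Apply (2) and let $n\to\infty$.

**(b)** Give a fraction $p$ of the users $m$ copies of $(c,1)$, and give the others $m$ copies of $(-c,1)$. Then $u(\operatorname{avg}(T))$ is affine in $p$, while $u(F(\mho))=f(p)$. Choose three non-collinear points on the graph of $f$ and approximate their abscissas by multiples of $1/n$. For large $n$, every affine function misses one of the resulting values by a fixed positive amount.

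**(c)** Take label $+1$, with $x=c$ with probability $p$ and $x=0$ otherwise. For $u=cw$ and $\lambda=\Lambda/c^2<1$, the minimizer is $f(p)=\min\{p/\lambda,1\}$. Define $\mu$ as before.

Efron–Stein gives $\operatorname{Var}u(T(D))=O(1/m)$. Differentiating (13) twice and applying Cauchy–Schwarz gives $|\mu''|=O(\sqrt m)$ near $p=\lambda$. Comparing second differences of $f$ and $\mu$ at $\lambda$ with step $\theta$ yields

$$\theta/\lambda\le4\sup|\mu-f|+O(\sqrt m\,\theta^2).$$

Taking $\theta$ to be a small multiple of $1/\sqrt m$ shows that $\sup|\mu-f|=\Omega(1/\sqrt m)$. The centralized minimizer converges to $f(p)$ as $n\to\infty$, which proves the claim. ∎
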